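\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{times}
\usepackage{natbib}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!| #1|\!|\!|}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{A terminal velocity for the Affine Invariant Ensemble Sampler's\\ stretch move on a high dimensional cylinder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An affine invariant ensemble that starts far from its target is expected to elongate, accelerate, and arrive in a time logarithmic in the distance. We prove that the stretch move can take exponentially longer, even on a log-concave target. The target has one informative parameter and $n-1$ nuisance parameters that are uniform on a ball. We study the continuous-time sampler for large $n$, with a finite number $L\geq n^{1+\kappa}$ of walkers, for any fixed $\kappa>0$. Initially the nuisance parameters are uniform, and the first parameter is normal about a distant guess, with a spread of at most $\sqrt n$ in log-density. We show that the variance of the log-density across the walkers settles at $n/3$. With the default tuning, the log-density then rises by $(\sqrt2/3+o(1))\,n^{-2}$ per iteration, however steep the likelihood is. The time and $L$ may be as large as $\exp(n^c)$. For a Gaussian likelihood and such a start, $D$ standard deviations from the mode with $D$ large, the burn-in therefore takes at least of order $n^2D^2$ iterations.

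\medskip
\textsl{Key words:} Affine Invariant Ensemble Sampler, Stretch Move, Burn-in, Stochastic Averaging
\end{abstract}

\section{Introduction}

Most Markov Chain Monte Carlo methods need to be told the scale of the target distribution. The affine invariant ensemble sampler (AIES) of \citet{GW} takes its scale from a population of walkers instead. Through the package \texttt{emcee} \citep{FM}, its `stretch move' has become a standard tool in astronomy.

This design promises more than good behaviour in equilibrium. An ensemble placed far out in the tail can lengthen along the slope, and a longer ensemble takes longer steps. For affine invariant Langevin dynamics the promise is kept. With many particles and a standard normal target, the mean and variance obey $\dot m=-vm$ and $\dot v=2v-2v^2$ \citep{GHLS,GNR}. The burn-in time is therefore logarithmic in both the initial distance and the initial variance. \citet{TC} prove geometric ergodicity for the finite Langevin ensemble.

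Much less is known about the burn-in of the stretch move. \citet{Chen} found its acceptance rate and jump size for high dimensional Gaussians, assuming that the walkers are already in equilibrium. \citet{HGB} observed slow burn-in in simulations and gave a heuristic account of its first stage. In their account the bulk of the coordinates decides which moves are accepted, and the coordinate of interest is carried along passively. They also suggested watching whether the accepted stretches fall mostly on one side of $1$. Limit theorems for the transient phase exist for single-chain Metropolis algorithms \citep{CRR,JLM}. We know of no published theorem that follows a finite stretch-move ensemble on a long journey towards its target.

Here we prove one, for a target supported on a high dimensional cylinder, and find that the ensemble stops accelerating. Its length is capped by a feedback from the coordinate of interest to the acceptance decisions. For the initial conditions we consider, the time needed is proportional to the gain in log-density, and not to its logarithm. The effect is reminiscent of the stalling of the Nelder--Mead method \citep{McK}, but it occurs with probability close to one and the ensemble keeps full rank.

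Section~\ref{sec:alg} recalls the algorithm. Section~\ref{sec:cyl} states the result and its consequences. Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:disc} discusses its scope.

\section{The AIES algorithm}\label{sec:alg}

The state consists of $L$ walkers $\mathbf X^{(1)},\dots,\mathbf X^{(L)}\in\R^n$. A stretch move for walker $k$, with complementary walker $j$, proposes
\begin{equation}
\widetilde{\mathbf X}=\mathbf X^{(k)}+(Z-1)\bigl(\mathbf X^{(k)}-\mathbf X^{(j)}\bigr)
\end{equation}
and accepts it with probability $\min\{1,Z^{n-1}\pi(\widetilde{\mathbf X})/\pi(\mathbf X^{(k)})\}$. The stretching variable $Z$ has density
\begin{equation}
g(z)=\frac{g_1}{\sqrt z}\quad\text{on }[1/a,a],\qquad g_1=\frac1{2(\sqrt a-1/\sqrt a)} .
\end{equation}
The default $a=2$ gives $g_1=1/\sqrt2$.

We use the continuous-time version of \citet{HGB}. Every ordered pair $(k,j)$ with $k\ne j$ attempts a move at rate $1/L$. (The rate $1/(L-1)$ differs only by a change of clock.) A unit of the time $t$ is called an iteration.

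\section{The AIES for sampling a high dimensional cylinder}\label{sec:cyl}

Write a point of $\R^n$ as $(x,y)$ with $x\in\R$ and $y\in\R^{n-1}$, and let
\begin{equation}\label{eq:target}
\pi(x,y)\propto e^{-V(x)}\,\mathbf 1\{|y|\le1\}.
\end{equation}
This is the posterior when the data inform one parameter and the others keep a flat prior. By affine invariance the ball may be replaced by any ellipsoid. We assume that on some half-line $[x_*,\infty)$ the function $V$ is twice continuously differentiable, with
\begin{equation}\label{eq:V}
V'>0,\qquad |V''|\le n^{-3}\,V'^{\,2}.
\end{equation}
For $V(x)=|x|^p/p$ with $p\ge1$ this holds if $V(x_*)=n^3$, and $\pi$ is then log-concave.

The walkers $\mathbf X^{(k)}=(x_k,y_k)$ start with all $x_k$ and $y_k$ independent and
\begin{equation}\label{eq:init}
x_k\sim N(m_0,s_0^2),\qquad y_k\text{ uniform on the ball},\qquad m_0>x_*,\quad V(m_0)\ge V(x_*)+3n .
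\end{equation}
We write $\bar x$, $\bar y$, $\Var_\tau$ and $\Cov_\tau$ for empirical moments over the walkers at the slow time
\[
\tau=2g_1t/n^3 .
\]
Let $A(\tau)$ solve
\begin{equation}\label{eq:A}
\dot A=2A-6A^2,\qquad A(0)=A_0=V'(m_0)^2s_0^2/n .
\end{equation}
Then $\int_0^\tau A=\frac16\log\bigl(1+3A_0(e^{2\tau}-1)\bigr)$, and $A(\tau)\to1/3$.

\begin{thm}\label{thm:main}
There is an absolute constant $C_0$ such that the following holds for all large $n$. Assume \eqref{eq:target}--\eqref{eq:init}, and let $W$ be any number with
\[
W\ge\log^2(nL),\qquad \min(n,L/n)\ge W^{C_0},\qquad a\ge1+3W/n,\qquad e^{-W}\le A_0\le W .
\]
Put $\eps=\min(n,L/n)^{-1/4}$. With probability at least $1-e^{-W/4}$, the following hold simultaneously for all $\tau\le e^{\sqrt W}$, up to the first time that $V(\bar x)<V(x_*)+2n$.
\begin{enumerate}
\item[(i)] $\bigl|V'(\bar x)^2\Var_\tau(x)-nA(\tau)\bigr|\le\eps\,nA(\tau)$.
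\item[(ii)] $\bigl|V(x_k)-V(m_0)+n\int_0^\tau A\bigr|\le\eps\,n(1+\tau)$ for every walker $k$.
\item[(iii)] $|\bar y|\le\eps$, and $\|n\Cov_\tau(y)-I\|\le\eps$ in operator norm.
\item[(iv)] In each unit interval of $\tau$, the numbers of accepted moves with $Z<1$ and with $Z>1$ both lie between $(1-\eps)n^2L/2$ and $(1+\eps)n^2L/2$.
\end{enumerate}
\end{thm}

In words, the variance of the log-density across the ensemble settles at $n/3$. From then on the log-density rises at the rate
\begin{equation}\label{eq:speed}
\frac{2g_1}{3n^2}\quad\text{per iteration},
\end{equation}
which depends neither on the likelihood nor on the number of walkers. For run lengths polynomial in $n$, one can take $W$ of order $\log^2n$, so that $n$ times a power of $\log n$ walkers suffice.

\begin{cor}\label{cor}
Fix $a>1$, $p\ge1$ and $\kappa>0$, and let $V(x)=|x|^p/p$. There is $c>0$ with the following property. Start the walkers as in \eqref{eq:init}, with
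\[
n^{1+\kappa}\le L\le e^{n^c},\qquad n^4\le V(m_0)\le e^{n^c},\qquad 1\le V'(m_0)s_0\le\sqrt n,
\]
and put $t_*=3n^2V(m_0)/(2g_1)$. Fix $\theta<1$. With probability tending to one as $n\to\infty$,
\[
V(x_k)=\bigl(1-t/t_*+o(1)\bigr)V(m_0)\qquad\text{uniformly in $k$ and }t\le\theta t_* .
\]
In particular, until iteration $\theta t_*$ the law of each walker is at total variation distance $1-o(1)$ from $\pi$.
\end{cor}

\begin{proof}
Take $W=n^{3c}$ with $3cC_0\le\min(1,\kappa)$, and $V(x_*)=n^3$. Iteration $t_*$ corresponds to $\tau=3V(m_0)/n\le e^{\sqrt W}$. Also $\int_0^\tau A=\tau/3+O(\log n)$. Part (ii) gives the formula, and shows that $V(\bar x)$ cannot reach $V(x_*)+2n$ before $\theta t_*$. Under $\pi$ the law of $V(x)$ does not depend on $n$, which gives the last claim.
\end{proof}

For a Laplace likelihood ($p=1$), an ensemble of unit width at distance $D$ thus needs at least of order $n^2D$ iterations. For a Gaussian likelihood ($p=2$), take $m_0=D$ and $s_0=1/D$, and multiply $x$ by $D$ and $y$ by $\sqrt n$. The initial law then has covariance close to the identity, and the covariance of the target has condition number close to $D^2$. The burn-in takes at least $(3/(4g_1)-o(1))\,n^2D^2$ iterations, which is linear in the condition number despite affine invariance.

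The mechanism is as follows. The factor $Z^{n-1}$ pushes each walker against the wall of the cylinder, and it can only move after a contraction has given it some room. A contraction with $Z=1-\eta$ is accepted with probability about $\exp\{-\eta\,(n-V(x_k)+V(x_j))\}$. So walkers at the rear, where $V$ is larger, make longer contractions and are more mobile than the leaders. They catch up, and the ensemble shortens. This is the term $-6A^2$ in \eqref{eq:A}. The term $2A$ is the growth of a passive coordinate.

\section{Theoretical causes of the terminal velocity}\label{sec:proof}

This section proves Theorem~\ref{thm:main}. We work up to a stopping time before which the ensemble has a regular shape. We first describe a single move and average over the rapidly changing distance to the wall. We then show that the walkers stay in general position and derive an equation of motion for each of them. This equation shows that regularity is never lost. Time always means $\tau$, and $\cL$ denotes drift with respect to $\tau$.

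\subsection{The AIES in standardised coordinates}

From now on, $f\lesssim h$ and $f=O(h)$ both mean $|f|\le W^Ch$ for an absolute constant $C$. We choose $C_0$ last, so that each product $W^C\eps$ that occurs is as small as we wish. Note that
\[
n^{-1/2}\le\eps^2,\qquad \sqrt{n/L}\le\eps^2 .
\]

Write $\av f=L^{-1}\sum_kf_k$ and $\|f\|_2=\av{f^2}^{1/2}$. When there are two indices, $\av{\cdot}_j$ averages over $j$. A kernel $K$ acts by $(Kf)_k=\av{K_{kj}f_j}_j$, and $\|K\|$ is its operator norm. For an array $Y=(Y_k)$ of vectors, or of matrices with the Frobenius norm, put
\[
\|Y\|_*=\sup_{|v|=1}\|v\cdot Y\|_2=\sup_{\|f\|_2=1}|\av{fY}|,\qquad
\tn Y=\|Y\|_*+n^{-1/2}\max_k|Y_k| .
\]
We have $\|Y\|_*\le\av{|Y|^2}^{1/2}$, $\|KY\|_*\le\|K\|\|Y\|_*$ and $\|(Y_k\otimes Y_k')\|_*\le\max_k|Y_k|\,\|Y'\|_*$. An array is \emph{small} if $\tn Y\lesssim\eps^2$.

Let $\e$ be the unit vector along the $x$ axis, and identify $\R^{n-1}$ with $\e^\perp$. Define
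\begin{gather*}
\delta_k=\frac{V'(\bar x)(x_k-\bar x)}n,\qquad \zeta_k=\sqrt{n/A}\;\delta_k,\qquad \xi_k=\sqrt n\,(y_k-\bar y),\qquad U_k=\zeta_k\e+\xi_k,\\
\Sigma=\av{UU^T}=I+S,\qquad b=\av{\zeta\xi},\qquad w_k=\tfrac n2(1-|y_k|^2).
\end{gather*}
Thus $\av U=0$, and $w_k$ is essentially $n$ times the distance to the wall. Note that $A\le W$. We write the stretching variable as $Z=1+u/n$.

Let $M_k$ be the martingale obtained by compensating the sum of $-\frac unU_j$ over the accepted moves of walker $k$. Define a reference array $N$ and an error $E$ by
\begin{equation}\label{eq:N}
dN_k=-N_k\,d\tau+dM_k,\qquad N_k(0)=\frac{x_k(0)-m_0}{s_0}\,\e+\sqrt n\,y_k(0),\qquad E=U-N .
\end{equation}
Call the ensemble \emph{regular} if, for all $k\ne j$,
\begin{equation}\label{eq:reg}
w_k\le W,\quad |y_k\cdot y_j|\le\eps,\quad |\zeta_k|\le\eps\sqrt n,\quad |\bar y|\le\eps,\quad \|S\|\le\eps,\quad \tn E\le\eps .
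\end{equation}
Let $T$ be the first time that \eqref{eq:reg} fails, or the time limit in Theorem~\ref{thm:main} if that comes first. All statements below concern times up to $T$, and all time intervals have length at most $1$. Each statement holds outside an event of probability at most $e^{-W/3}$, and we stop every process if an earlier statement fails.

The vectors $N_k(0)$ are independent, centred and uniformly sub-Gaussian, with covariance $I+O(1/n)$. The standard bounds for such vectors give $|\av{N(0)}|+\|S(0)\|\lesssim\eps^2$ and $y_k\cdot y_j\lesssim n^{-1/2}$. Also $e^{w_k(0)/2}$ has bounded expectation. Hence the ensemble is regular at time $0$, $\bar y(0)\lesssim\eps^2$, and $E(0)$ is small.

We use two tools repeatedly.

\emph{Freedman's inequality} \citep{Tropp}. Suppose a $d_1\times d_2$ matrix martingale starts at $0$, has jumps of norm at most $\sigma$, and has row and column predictable quadratic variations of norm at most $\sigma^2$. Then its norm stays below $CW\sigma$, except with probability $(d_1+d_2)e^{-W}$. Since $\log(nL)\le\sqrt W$, we may apply this at once to all pairs of walkers and all unit time intervals.

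\emph{Damping.} Suppose $dY=\Lambda(\tau)Y\,d\tau+d\cR$ with $\|\Lambda\|\lesssim1$, and that the propagator of $\Lambda$ over any duration $s$ has norm at most $Ce^{-c(s-W)_+}$. If the increments of $\cR$ over intervals of length at most $1$ are bounded by $\eta$, then $|Y|\lesssim|Y(0)|+\eta$ at all times. This follows from variation of constants, integrating by parts on each unit interval.

\subsection{A single stretch move}

Put
\[
r_j=\bar y\cdot(y_j-\bar y),\qquad c_k=1-y_k\cdot\bar y=1-|\bar y|^2-r_k,\qquad \gamma_{kj}=\xi_k\cdot\xi_j/n,
\]
so that $h_{kj}:=1-y_k\cdot y_j=c_k-r_j-\gamma_{kj}$. The quantities $r_j$, $\gamma_{kj}$ and $\delta_j$ all average to zero over $j$. Errors will be measured by
\begin{align*}
p_k&=\eps^2+|r_k|+n^{-1/2}\bigl(|\zeta_k|+|\xi_k\cdot b|\bigr)+n^{-1}|\xi_k^TS\xi_k|,\\
q_{kj}&=|\gamma_{kj}|+|r_j|+|\delta_j|+1/n\quad(j\ne k),\qquad q_{kk}=0 .
\end{align*}
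Regularity gives $\tn U\lesssim1$ and
\begin{equation}\label{eq:pq}
p_k\lesssim\eps,\qquad q_{kj}\lesssim\eps,\qquad \av{q_{kj}^2}_j\lesssim1/n,\qquad |r_j|\le2\eps,\qquad \|r\|_2\lesssim\eps/\sqrt n .
\end{equation}

Accepted moves of walker $k$ with partner $j$ occur with intensity $\frac{n^2}{2L}\nu_{kj}(du)$. The density of $\nu_{kj}$ is $(1+u/n)^{-1/2}$ times the acceptance probability. Such a move changes $w_k$ to
\begin{equation}\label{eq:dw}
w_k'=w_k-u\Bigl(h_{kj}-\frac{2w_k}n\Bigr)-\frac{u^2}{2n}|y_k-y_j|^2,\qquad |y_k-y_j|^2=2h_{kj}-\frac{2(w_k+w_j)}n .
\end{equation}
By \eqref{eq:V}, $1/V'$ is $n^{-3}$-Lipschitz. Since $V(\bar x)\ge V(x_*)+2n$, every point within $n/V'(\bar x)$ of $\bar x$ lies in $[x_*,\infty)$, and there $V'=V'(\bar x)(1+O(n^{-2}))$. So the move changes $V(x_k)$ by $u(\delta_k-\delta_j)(1+O(n^{-2}))$.

For $u<0$, the density of $\nu_{kj}$ is therefore
\[
(1+u/n)^{n-3/2}\exp\bigl\{-u(\delta_k-\delta_j)(1+O(n^{-2}))\bigr\}\le e^{-0.9|u|}.
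\]
With the required probability no move with $u<-W$ is accepted before $T$. We suppress such moves, in the process and in all compensators. For $u>0$, the constraint $w_k'\ge0$ says that $u\le u^*$, where $u^*=w_k/h_{kj}+O(1/n)\le2W$. On this range the acceptance probability is $1$. The condition on $a$ ensures that every $u\in[-W,2W]$ can be proposed.

Let $\nu_w(du)=(e^u\mathbf 1\{u<0\}+\mathbf 1\{0<u<w\})\,du$. The description above gives
\begin{gather}
\|\nu_{kj}-\nu_{w_k}\|_{\rm TV}\lesssim p_k+q_{kj},\qquad w_k'=w_k-u+O(p_k+q_{kj}),\label{eq:tv}\\
\mu_{kj}:=\int u\,d\nu_{kj}=\frac{w_k^2}{2h_{kj}^2}-\frac1{(1-\delta_k+\delta_j)^2}+\frac{\omega_k}n+O\Bigl(\frac{q_{kj}}n\Bigr),\label{eq:mu}\\
\frac12\int u^2\,d\nu_{kj}=\lambda_k+O(q_{kj}),\qquad \lambda_k=1+\frac{w_k^3}6+O(p_k).\label{eq:lambda}
\end{gather}
Here $\lambda_k$ and $\omega_k\lesssim1$ do not depend on $j$. To obtain \eqref{eq:mu}, expand to order $1/n$ with remainder $O(n^{-2})$. The coefficient of $1/n$ is a smooth function of $(w_k,h_{kj},\delta_k-\delta_j)$, and $\omega_k$ is its value at $(w_k,c_k,\delta_k)$.

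Drifts involve sums over $j\ne k$. After a Taylor expansion we add the missing term $j=k$ without comment. This changes the drift of $U_k$ by $O(n/L)U_k$, which is small, and changes $n^{-2}\cL w_k$ by $O(1/L)$. For example, the terms linear in $r_j,\gamma_{kj},\delta_j$ average to zero, so \eqref{eq:pq}, \eqref{eq:dw} and \eqref{eq:mu} give
\begin{equation}\label{eq:Lw}
\frac2{n^2}\cL w_k=c_k\Bigl[\frac1{(1-\delta_k)^2}-\frac{w_k^2}{2c_k^2}\Bigr]+O(1/n).
\end{equation}
The martingales $M_k$ never jump simultaneously. Their jumps are $O(n^{-1/2})$, and their covariance rates $\Gamma_k=\av{\frac12\int u^2d\nu_{kj}\,U_jU_j^T}_j$ have norm $O(1)$.

\subsection{The distance to the wall}

The condition $w_k\le W$ does not fail. Upward jumps of $w_k$ are at most $1.1|u|$ and have density at most $e^{-0.9|u|}$ in $u$. Jumps that at least halve $w_k$ have rate at least $cn^2w_k$. Hence $\cL e^{w_k/2}\le Cn^2$, and Markov's inequality bounds the probability of failure by $CLn^2e^{\sqrt W-W/2}$.

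Call an adapted process $H$, with values in a Euclidean space of dimension at most $n^2$, \emph{slow at scale $\sigma$} if $|H|\lesssim\sigma$ and $H$ changes by $O(\sigma/n)$ on every interval of length $n^{-2}$.

On such an interval each walker takes part in $O(1)$ accepted moves, in either role, by a Poisson tail bound. The positions are multiplied by an $L\times L$ matrix $I+\mathcal E$ with $\mathcal E\mathbf 1=0$. Entrywise $|\mathcal E|\le\sum_{m\ge1}\mathcal A^m$, where $\mathcal A$ is the sum of the absolute values of the increment matrices of the moves. The row and column sums of $\mathcal A$ are $O(1/n)$, so $\mathcal E$ has norm $O(1/n)$ on both $\ell^2$ and $\ell^\infty$. Each move changes $\log V'(\bar x)$ by $O(n^{-3}/L)$. The increments over the interval therefore satisfy
\begin{equation}\label{eq:slow}
\tn{\Delta U}\lesssim1/n,\qquad |\Delta y_k|\lesssim1/n,\qquad \|\Delta\Sigma\|\lesssim1/n,\qquad \|\Delta r\|_2\lesssim n^{-3/2}.
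\end{equation}
So $U_k$, $\Sigma\xi_k$ and $\Sigma$ are slow at scale $\sqrt n$. The same holds for $N_k$, whose drift between jumps is $O(n^{3/2})$.

The next proposition says that, against slow processes, the $w_k$ may be treated as independent standard exponentials. The proof is by the perturbed test function method \citep{PSV}. A fast radial variable also appears for random walk Metropolis in a ball \citep{NR}.

\begin{prop}\label{prop:avg}
Fix a process $H$ that is slow at scale $\sigma$, and walkers $k\ne i$.
\begin{enumerate}
\item[(a)] If $\psi$ is a fixed locally Lipschitz function whose gradient grows polynomially, then
\[
\int H\,n^{-2}\cL\psi(w_k,w_i)\,d\tau\lesssim\sigma/n .
\]
\item[(b)] If $\phi$ is a fixed polynomial, with mean $\bar\phi$ under independent standard exponentials, then
\[
\int\phi(w_k,w_i)H\,d\tau=\int\bigl(\bar\phi+O(p_k+p_i)\bigr)H\,d\tau+O(\sigma/n).
\]
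The term $p_i$ is absent if $\phi$ depends only on $w_k$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Freeze $H$ at the left ends of a grid of mesh $n^{-2}$. This costs $O(\sigma/n)$, because $\cL\psi\lesssim n^2$. Write $\cL\psi\,d\tau$ as $d\psi$ minus a martingale increment. Summation by parts bounds the first contribution by $O(n^{-2}(\sigma+n^2\sigma/n))$. The second has quadratic variation $O(\sigma^2/n^2)$ and jumps $O(\sigma/n^2)$, so Freedman's inequality applies.

(b) Let $Qf(w)=\int(f(w-u)-f(w))\,\nu_w(du)$. This chain jumps from $w$ to $s>0$ with rate density $\min(1,e^{w-s})$, so it is reversible for the standard exponential law.

Couple two copies as follows. They make the same upward jumps. They also share a space-time Poisson process of levels $s>0$, and any copy above a level jumps down to it. Their distance never increases. They merge after an upward jump larger than $1$ that is followed by a level below $1$, so the merging time has an exponential tail, uniformly in the starting points. Each copy is bounded by its initial value plus a compound Poisson process with exponential jumps.

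Let $P_s$ be the semigroup of two independent chains. The coupling bounds $P_s\phi-\bar\phi$ and its gradient by $Ce^{-cs}$ times a polynomial. Thus $\psi=-\int_0^\infty(P_s\phi-\bar\phi)\,ds$ is as in (a), and $(Q\otimes1+1\otimes Q)\psi=\phi-\bar\phi$. By \eqref{eq:pq} and \eqref{eq:tv}, $2n^{-2}\cL\psi=\phi-\bar\phi+O(p_k+p_i)$. Now apply (a).
\end{proof}

\subsection{The walkers stay in general position}

The drift of a walker is nonlinear in the inner products $\gamma_{kj}$. The next proposition makes the nonlinear terms of order $\eps^2$. Order $\eps$ would not be enough to preserve \eqref{eq:reg}.

\begin{prop}\label{prop:gen}
For all $k$ and all $f\in\R^L$:
\begin{enumerate}
\item[(a)] $\|(f_jU_j)\|_*\lesssim\|f\|_2+\eps\max_j|f_j|$;
\item[(b)] $n\av{q_{kj}^3}_j\lesssim\eps^2$ and $\av{q_{kj}^4}_j^{1/2}+\|\delta^2\|_2\lesssim\eps^2/\sqrt n$;
\item[(c)] $\|\Gamma_k-\lambda_k\Sigma\|\lesssim\eps^2$;
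\item[(d)] the kernel $n\gamma_{kj}^2-1$ has norm $O(\eps^2)$, and $\|p\|_2\lesssim\eps^2$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Fix a unit vector $v\in\R^n$, and a unit vector $\alpha\in\R^L$ with at most $n$ nonzero entries. The martingale $\sum_k\alpha_kv\cdot M_k$ has variance rate $O(1)$ and jumps $O(n^{-1/2})$. The scalar Freedman bound is $2\exp\{-s^2/(2\sigma^2+2Js/3)\}$ for a deviation $s$, variance $\sigma^2$ and jump size $J$. So the increments are $O(\sqrt n)$, except with probability $e^{-Wn}$. The same bound holds for $\sum_k\alpha_kv\cdot N_k(0)$. Take a union over at most $L^n$ supports and over $\frac14$-nets for $\alpha$ and $v$, and apply damping. This gives
\[
\Bigl\|\sum_{k\in\mathcal I}N_kN_k^T\Bigr\|\lesssim n\qquad\text{whenever }|\mathcal I|\le n .
\]
Now sort the $|f_j|$ in decreasing order and split them into blocks of size $n$. We obtain $\|(f_jN_j)\|_*^2\lesssim\|f\|_2^2+(n/L)\max f_j^2$. Finally $\|(f_jE_j)\|_*\le\eps\max|f_j|$.

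(b) Freedman's inequality and damping give, in turn,
\begin{equation}\label{eq:NN}
\e\cdot N_k\lesssim1,\qquad |N_k|\lesssim\sqrt n,\qquad N_k\cdot N_j\lesssim\sqrt n\quad(k\ne j).
\end{equation}
For the last bound, the drift is $-2N_k\cdot N_j$ and the variance rate is $O(n)$. Substituting $U=N+E$ gives $q_{kj}\le O(n^{-1/2})+q_{kj}'$, where $q_{kj}'\lesssim\eps$ and $\av{q_{kj}'^{\,2}}_j\lesssim\eps^2/n$. The same decomposition holds for $|\delta_j|$. Both claims follow.

(c) By \eqref{eq:lambda}, the difference is $\av{O(q_{kj})U_jU_j^T}_j+O(n/L)$. Apply (a) and \eqref{eq:pq}.

(d) Let a superscript $\circ$ denote subtraction of the average over walkers. We first show that
\begin{equation}\label{eq:tensor}
\|(N_k\otimes N_k)^\circ\|_*^2\lesssim\eps^2n .
\end{equation}
Equivalently, the kernel $K_{kj}=(N_k\cdot N_j)^2/n$ has norm $O(\eps^2)$ when compressed to vectors of mean zero. Its diagonal contributes $O(n/L)$, and we ignore it.

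At time $0$, the Poincar\'e inequalities for the normal law and the ball show that $N_k\otimes N_k$ has covariance of bounded norm. Its length is $O(n)$. The matrix Chernoff inequality then bounds the left side of \eqref{eq:tensor} by $O(1+n^2/L)$, which is enough.

For $k\ne j$, the drift of $K_{kj}$ is $-4K_{kj}+(N_j^T\Gamma_kN_j+N_k^T\Gamma_jN_k)/n$. By (c),
\[
N_j^T\Gamma_kN_j/n=\lambda_k+(1+w_k^3/6)\,\chi_j+O(\eps^2),\qquad \chi_j=N_j^T\Sigma N_j/n-1\lesssim\eps .
\]
The process $\chi_j$ is slow at scale $1$, so Proposition~\ref{prop:avg}(b) replaces the middle term by $2\chi_j+O(\eps^2)$ in time integrals. Functions of $k$ alone or of $j$ alone vanish under the compression. A kernel with entries $O(\eps^2)$ has norm $O(\eps^2)$.

It remains to bound the martingale part of $K$. A jump $\Delta$ of $N_k$ adds to row $k$ and column $k$ the vector $\rho\in\R^L$ given by
\[
\rho_j=\frac2n(N_k\cdot N_j)(\Delta\cdot N_j)+\frac1n(\Delta\cdot N_j)^2\quad(j\ne k),\qquad \rho_k=0 .
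\]
By \eqref{eq:NN} and $\|N\|_*\lesssim1$, we have $|\rho|^2\lesssim L/n^2$. For a unit vector $\alpha\in\R^L$, the same bounds give $\alpha\cdot\rho=\Delta\cdot v+O(\sqrt L\,n^{-3/2})$, where $v$ does not depend on $\Delta$ and $|v|\lesssim\sqrt{L/n}$. Each walker jumps at rate $O(n^2)$, and $\|\Gamma_k\|\lesssim1$. Hence the matrix quadratic variation grows at rate $O(L+L^2/n)$. By Freedman's inequality the increments of the martingale have matrix norm $O(L/\sqrt n)$, that is, kernel norm $O(n^{-1/2})$. Damping proves \eqref{eq:tensor}.

Since $\tn E\le\eps$, it follows that $\|(\xi_k\otimes\xi_k)^\circ\|_*\lesssim\eps\sqrt n$. This has two consequences. First, the compression of $n\gamma_{kj}^2$ has norm $O(\eps^2)$. Second, $\xi_k^TS\xi_k/n$ has empirical standard deviation $O(\eps^2)$, because $S$ has Frobenius norm at most $\eps\sqrt n$. Its mean is also $O(\eps^2)$, because
\[
|\xi_k|^2/n=1-2r_k+O(\eps^2)
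\]
shows that the trace of $S$ on $\e^\perp$ is $O(\eps^2n)$. This gives $\|p\|_2\lesssim\eps^2$. Finally, the row means of the symmetric kernel $n\gamma_{kj}^2-1$ equal $\xi_k^T\Sigma\xi_k/n-1=O(p_k)$. So the uncompressed kernel also has norm $O(\eps^2)$.
\end{proof}

\subsection{The motion of the walkers}

Let $\bd$ be the running sum of $\frac u{nL}(U_k-U_j)$ over all accepted moves. It is the displacement of the ensemble mean in standardised units. Put $J=\diag(3A,1,\dots,1)$.

\begin{prop}\label{prop:motion}
We have
\begin{gather}
dU_k=(B_k+D_kU_k)\,d\tau+dM_k+d\cR_k,\qquad B_k=-U_k-SJU_k-2\sqrt A\,\zeta_k\,\bar y,\label{eq:U}\\
n^{-1/2}\,d\bd=-\bigl(\bar y+\sqrt A\,\Sigma\e\bigr)\,d\tau+d\cR' .\label{eq:d}
\end{gather}
Here $D_k$ is a diagonal matrix with entries $O(p_k)$. Over intervals of length at most $1$, the increments of $\cR$ are small and those of $\cR'$ are $O(\eps^2)$.
\end{prop}

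\begin{proof}
Write $\simeq$ for equality up to a small array and an array of the form $D_kU_k$. By Proposition~\ref{prop:gen}(d), an array with $|Y_k|\lesssim p_k$ is small. So is the array $O(p_k)S\xi_k$.

To remove the rapid motion to and from the wall, let $\beta_k=w_k/(nc_k)$ and
\[
\widetilde U_k=U_k+\bd+\beta_kU_k .
\]
The array $\beta_kU_k$ is small. For the moment, keep $c_k$, the mean in $\beta_kU_k$, and the normalisation of $\zeta$ fixed. By \eqref{eq:dw}, a move of walker $k$ then changes $\widetilde U_k$ by
\begin{equation}\label{eq:jump}
-\frac unU_j+\frac{u(r_j+\gamma_{kj})}{nc_k}U_k
+\frac{\bigl(2uw_k+uw_k'-\frac12u^2|y_k-y_j|^2\bigr)U_k-uw_k'U_j}{n^2c_k}.
\end{equation}

\emph{Step 1: martingale parts.} The first term of \eqref{eq:jump} gives $M_k$. The second gives an $L\times n$ matrix martingale whose rows have variance rate $O(1)$. Its column variance rate is $O(n^{-1})\|\sum_kU_kU_k^T\|\lesssim L/n$. By Freedman's inequality its increments have norm $\tn{\cdot}\lesssim n^{-1/2}$. The third term has jumps $O(n^{-3/2})$, so its martingale has increments of length $O(n^{-1/2})$. Both are small.

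\emph{Step 2: the drifts of the second and third terms cancel.} By \eqref{eq:mu}, up to a quantity that does not depend on $j$,
\[
\mu_{kj}=w_k^2(r_j+\gamma_{kj})+2\delta_j+O\bigl((p_k+q_{kj})q_{kj}\bigr).
\]
Also $r_j+\gamma_{kj}=y_k\cdot\xi_j/\sqrt n$. By Proposition~\ref{prop:gen}(b), the second term has drift
\[
\Bigl(\tfrac12w_k^2\,y_k^T\Sigma y_k+\sqrt A\,y_k\cdot b+O(p_k)\Bigr)U_k\simeq\tfrac12w_k^2\,U_k .
\]
By \eqref{eq:tv} and $\av U=0$, the third term has drift
\[
\simeq\frac12\int(3uw_k-2u^2)\,\nu_{w_k}(du)\;U_k=\Bigl(\tfrac5{12}w_k^3-\tfrac32w_k-2\Bigr)U_k .
\]
The two coefficients have exponential means $1$ and $-1$. So they cancel in time integrals, by Proposition~\ref{prop:avg}(b).

By \eqref{eq:mu}, the first term of \eqref{eq:jump} has drift
\begin{equation}\label{eq:main}
-\frac n2\av{\mu_{kj}U_j}_j\simeq\frac n2\av{(1-\delta_k+\delta_j)^{-2}U_j}_j-\frac{w_k^2}2\cdot\frac n2\av{h_{kj}^{-2}U_j}_j .
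\end{equation}
The two parts come from contractions and from expansions.

\emph{Step 3: contractions.} Expanding in $\delta_j$, the first part of \eqref{eq:main} equals
\[
-(1-\delta_k)^{-3}\sqrt{nA}\,\Sigma\e+\Xi(\delta_k).
\]
On $[-\frac12,\frac12]$ the function $\Xi$ and its derivative are $O(n\|\delta^2\|_2)=O(\eps^2\sqrt n)$. Thus $\Xi(\delta_k)-\Xi(0)\lesssim\eps^2|\zeta_k|$, which is small. By Proposition~\ref{prop:gen}(b), an array bounded by $O(\sqrt n\,\delta_k^2)$ is also small. So this part is
\begin{equation}\label{eq:contr}
\simeq-\sqrt{nA}\,\Sigma\e+\Xi(0)-3A\,\zeta_k\,\Sigma\e .
\end{equation}

\emph{Step 4: expansions.} We have
\[
h_{kj}^{-2}=(c_k-r_j)^{-2}+2\gamma_{kj}(c_k-r_j)^{-3}+3\gamma_{kj}^2(c_k-r_j)^{-4}+O(|\gamma_{kj}|^3).
\]
We take the four terms in reverse order.

The symmetric kernel $n|\gamma_{kj}|^3\mathbf 1\{j\ne k\}$ has row means $O(\eps^2)$, and its rows have norm $\|\cdot\|_2\lesssim\eps^2\sqrt n$, by Proposition~\ref{prop:gen}(b). By the Schur test, the remainder contributes a small array.

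For the next two terms, expand in powers of $r_j/c_k$. For $m\ge1$, Proposition~\ref{prop:gen}(a) and \eqref{eq:pq} give $\|(r_j^mU_j)\|_*\lesssim\eps(2\eps)^m$, uniformly in $m$. Moreover $\av{n\gamma_{kj}^2U_j}_j=\av{(n\gamma_{kj}^2-1)U_j}_j$. By Proposition~\ref{prop:gen}(d), the quadratic term therefore contributes $O(\eps^2)$ in the norm $\|\cdot\|_*$. Its entries are $O(\eps^2\sqrt n)$ by Proposition~\ref{prop:gen}(b), so it is small. For the linear term, $n\av{\gamma_{kj}r_j^mU_j}_j=\av{r^mUU^T}\xi_k$, and hence
\[
n\av{\gamma_{kj}(c_k-r_j)^{-3}U_j}_j\simeq\Sigma\xi_k .
\]
After averaging $w_k^2/2$ by Proposition~\ref{prop:avg}(b), the linear term contributes $-\Sigma\xi_k$ to \eqref{eq:main}.

The leading term contributes $-\frac{w_k^2}{2c_k^2}R(c_k)$, where
\[
R(c)=\frac n2\bigl\langle\bigl((1-r/c)^{-2}-1\bigr)U\bigr\rangle .
\]
For $c$ near $1$, both $R$ and $R'$ are $O(\eps\sqrt n)$. This is too large for Proposition~\ref{prop:avg}(b), so we use the sharper identity \eqref{eq:Lw}. By \eqref{eq:slow}, $R(c_k)/c_k$ is slow at scale $\sqrt n$. Proposition~\ref{prop:avg}(a) with $\psi=w_k$ then replaces the leading term by $-(1-\delta_k)^{-2}R(c_k)$, with an error $O(n^{-1/2})$.

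Put $\bar c=1-|\bar y|^2$. The array $R(c_k)-R(\bar c)\lesssim\eps\sqrt n\,|r_k|$ is small by \eqref{eq:pq}. Since $n\av{rU}=\sqrt n\,\Sigma\bar y$, we have $R(\bar c)=\sqrt n\,(\bar y+O(\eps^2))$. In time integrals, the second part of \eqref{eq:main} is therefore
\begin{equation}\label{eq:expan}
\simeq-R(\bar c)-2\sqrt A\,\zeta_k\,\bar y-\Sigma\xi_k .
\end{equation}

\emph{Step 5: the quantities that were kept fixed.} The normalisation of $\zeta_k$ contains $A^{-1/2}$. By \eqref{eq:A} this adds the drift $-(1-3A)\zeta_k\e$. It also contains $V'(\bar x)$, whose logarithm has total variation $O(1/n)$ per unit time, so its effect is small.

The motion of the mean adds $-\beta_k\,d\bd$. The martingale part of $\bd$ has variance rate $O(n/L)$, so its effect is small. By \eqref{eq:tv}, $\mu_{ij}=w_i^2/2-1+O(p_i+q_{ij})$, and the error has mean square $O(\eps^4)$. Hence
\[
\cL\bd=\tfrac n2\av{(w_i^2/2-1)U_i}_i+O(\eps^2n)\lesssim n,\qquad
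\beta_k\cL\bd\simeq\tfrac12\av{w_k(w_i^2/2-1)U_i}_i .
\]
The polynomial $w_k(w_i^2/2-1)$ has exponential mean zero. Proposition~\ref{prop:avg}(b), applied for each $i\ne k$, leaves $\av{O(p_k+p_i)U_i}_i+O(n^{-1/2})\lesssim p_k$. This is small.

A move of walker $k$ changes $c_k$ by $O((|r_k|+|r_j|+1/L)/n)$, which adds a drift $O(p_k)U_k$. The moves of other walkers give $c_k$ a drift $O(\sqrt n)$, since $\cL\bd\lesssim n$, and a variance rate $O(1/L)$. This adds a drift $O(n^{-1/2})U_k$. The corresponding martingales, and the products of simultaneous jumps, contribute vectors of length $O(n^{-1/2})$.

\emph{Step 6: conclusion.} The terms that depend on $k$ add up to
\[
-3A\zeta_k\Sigma\e-\Sigma\xi_k-(1-3A)\zeta_k\e-2\sqrt A\,\zeta_k\bar y=B_k .
\]
So $U_k+\bd$ satisfies \eqref{eq:U} with the extra drift $-\sqrt{nA}\,\Sigma\e+\Xi(0)-R(\bar c)$, which is the same for all $k$. Now average over $k$. We have $\av U=\av B=0$, and the increments of $\av M$ are $O(\sqrt{n/L})$. By Proposition~\ref{prop:gen}(a) and (d),
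\begin{equation}\label{eq:DU}
\|(D_kU_k)\|_*\lesssim\eps^2,
\end{equation}
because each $D_k$ that arose above acts as one scalar on $\e$ and one scalar on $\e^\perp$. So the increments of $\bd$ equal the integral of the common drift, up to $O(\eps^2)$. This proves \eqref{eq:d}, and subtracting it proves \eqref{eq:U}.
\end{proof}

\subsection{Stability of the travelling ensemble}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first derive an equation for $S$. On a unit interval starting at $\tau_0$, let
\[
\widehat U_k(\tau)=U_k(\tau_0)+\int_{\tau_0}^\tau B_k\,ds+M_k(\tau)-M_k(\tau_0).
\]
By \eqref{eq:U} and \eqref{eq:DU}, $\|\widehat U-U\|_*\lesssim\eps^2$ and $\tn{\widehat U}\lesssim1$. So $\av{\widehat U\widehat U^T}=\Sigma+O(\eps^2)$. The drift of this matrix is $\av{B\widehat U^T+\widehat UB^T}+\av\Gamma$. Its martingale part has jumps $O(1/L)$ and matrix variance rate $O(n/L)$, so its increments are $O(\eps^2)$. Propositions~\ref{prop:gen}(c), \ref{prop:gen}(d) and \ref{prop:avg}(b) give $\int\av\Gamma\,d\tau=\int2\Sigma\,d\tau+O(\eps^2)$. Dropping terms that are quadratic in $(S,\bar y)$, we find
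\begin{align}
dS&=-\bigl[SJ+JS+2\sqrt A\,(\bar y\e^T+\e\bar y^T)\bigr]\,d\tau+d\cR'',\label{eq:S}\\
d\bar y&=-\bigl(\bar y+\sqrt A\,b\bigr)\,d\tau+d\cR''' .\label{eq:y}
\end{align}
The second equation is the projection of \eqref{eq:d} on $\e^\perp$. Both remainders have increments $O(\eps^2)$.

This linear system splits into three parts.
\begin{itemize}
\item The block of $S$ on $\e^\perp$ decays at rate $2$.
\item The entry $\e^TS\e$ decays at rate $6A$. Since $A_0\ge e^{-W}$, we have $A\ge1/4$ for $\tau\ge W/2$.
\item The pair $(\bar y,b)$ has drift $\bigl(-\bar y-\sqrt A\,b,\;-2\sqrt A\,\bar y-(1+3A)b\bigr)$. Along this drift
\[
\frac d{d\tau}\bigl(2|\bar y|^2+|b|^2\bigr)=-2\bigl[2|\bar y|^2+4\sqrt A\,\bar y\cdot b+(1+3A)|b|^2\bigr]\le-\tfrac43\bigl(|\bar y|^2+|b|^2\bigr),
\]
since the form in brackets has determinant $2+2A$ and trace $3+3A$.
\end{itemize}
Damping therefore gives
\begin{equation}\label{eq:final}
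\|S\|+|\bar y|\lesssim\eps^2 .
\end{equation}

Next, subtract \eqref{eq:N} from \eqref{eq:U}. By \eqref{eq:final},
\[
dE_k=(-E_k+D_kU_k)\,d\tau+d\widetilde\cR_k,
\]
where $\widetilde\cR$ has small increments. The component of $D_kU_k$ along $\e$ is $O(p_k|\zeta_k|)=O(\eps^2\sqrt n)$. Damping and \eqref{eq:NN} give $\zeta_k\lesssim\eps^2\sqrt n$. Together with \eqref{eq:final}, this improves the bound on $p_k$ to $p_k\lesssim\eps^2$. Then $(D_kU_k)$ is small, and damping gives $\tn E\lesssim\eps^2$. By \eqref{eq:NN} and \eqref{eq:final}, we also have $y_k\cdot y_j\lesssim\eps^2$ for $k\ne j$.

Thus the last five conditions in \eqref{eq:reg} hold before $T$ with $W^C\eps^2$ in place of $\eps$. A single move changes these normalised quantities by $O(1/n)$. If $C_0$ is large enough, none of the five can fail at $T$. We have already seen that $w_k\le W$ does not fail. So $T$ equals the time limit in the theorem, outside an event of probability at most $e^{-W/4}$.

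Parts (i) and (iii) are contained in \eqref{eq:final}. For (ii), note that $dV(\bar x)=\sqrt{nA}\;\e\cdot d\bd$, up to second-order terms whose sum is $O(1/n)$ per unit time. Insert \eqref{eq:d} and \eqref{eq:final}, and integrate by parts against the smooth function $\sqrt A$. The increment of $V(\bar x)$ over each interval is then $-n\int A\,d\tau+O(\eps^2n)$. Also $V(\bar x(0))=V(m_0)+O(1)$ and $V(x_k)-V(\bar x)\lesssim n|\delta_k|\lesssim\eps^2n$. Summing over unit intervals proves (ii).

By \eqref{eq:tv}, walker $k$ makes accepted contractions at rate $\frac{n^2}2(1+O(p_k))$ and accepted expansions at rate $\frac{n^2}2(w_k+O(p_k))$. Proposition~\ref{prop:avg}(b) with $H=1$, and Freedman's inequality, give (iv).
\end{proof}

\section{Discussion}\label{sec:disc}

Affine invariance guarantees that the sampler behaves identically when the target and the initial walkers are transformed together. It does not guarantee that an ensemble which starts in the wrong place will find a useful scale. On the cylinder, the stretch move chooses the width $\sqrt{n/3}/V'(\bar x)$ in the direction of travel, so a steeper slope makes the ensemble shorter. The theorem is asymptotic, but as an illustration, \eqref{eq:speed} with $n=100$ and $a=2$ corresponds to a gain of about nine units of log-density in 200,000 iterations.

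The usual remedies have limited effect within the range of the theorem. More walkers leave the speed per iteration unchanged. Decreasing $a$ raises $g_1$, but only rescales time. The balance between accepted stretches above and below $1$ gives no warning, since by part (iv) they are evenly divided, as they are in equilibrium by reversibility. By part (iii), the nuisance parameters also have the correct covariance. The visible symptom is a linear trend in the mean log-density, while its variance across walkers stays near $n/3$.

The result has clear limits. It concerns the continuous-time sampler, and not the parallel version in \texttt{emcee}. It needs $L/n$ to be at least a power of $\log n$, so it does not cover $L=2n$. It does not cover ensembles whose initial spread in log-density is far above $\sqrt n$, or nuisance parameters started in a small ball. The coefficient of $A^2$ in \eqref{eq:A} was computed for a hard spherical wall, and we make no claim that a terminal velocity exists for the Gaussian or Rosenbrock targets of \citet{HGB}. It would be useful to know which nuisance distributions produce one.

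\end{document}
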